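# DEEP KERNEL RANDOM MATRICES FOR SPARSE PCA: THE EXACT PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of an $s$-sparse principal component of strength $\omega$ from $n$ Gaussian vectors of dimension $p$, in the critical regime $p\asymp n\asymp s^2$. With $\theta=\lim n\omega^2/s^2$, standard PCA requires $p/s^2<\theta$. PCA after one entry-wise odd kernel, such as soft-thresholding, requires $p/s^2<\sinh\theta$. We determine the exact limit of methods that compose entry-wise polynomial kernels and matrix products any bounded number of times. The threshold is explicit: it is the radius of convergence of an Ising-weighted count of series-parallel graphs. On one side, the component is recovered exactly, at the same order of cost as covariance thresholding. On the other side, no such composition has an informative isolated eigenvector, even with oracle-tuned weights. At $\theta=1$, the admissible dimension grows from about $1.18\,s^2$ to about $19\,s^2$, and the gain is unbounded as $\theta$ grows. We also characterize the threshold for tensor networks of every order.

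## 1 INTRODUCTION

Let $Y\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,I_p+\omega uu^\mathsf T)$ columns, and let $\hat{\mathbf C}=YY^\mathsf T/n$. When $p$ and $n$ are comparable, the leading eigenvector of $\hat{\mathbf C}$ is correlated with $u$ only if $\omega^2>p/n$ (Baik et al., 2005; Paul, 2007). If $u$ has $s=O(\sqrt n)$ non-zero entries, one can do better by thresholding the entries of $\hat{\mathbf C}$ first (Krauthgamer et al., 2015; Deshpande & Montanari, 2016).

Seddik et al. (2019) placed this method in the wider family of kernel matrices $f(\hat{\mathbf C})$, with $f$ applied entry-wise. Their experiments suggested a new phase transition, and they raised the question of optimal tuning when signal and noise are comparable. Feldman et al. (2024) answered both questions for one odd kernel, and found numerically that soft-thresholding is close to optimal.

This leaves open how far the kernel approach itself can go. A kernel matrix can be multiplied by other matrices, and the result can be passed through a new kernel. We show that such compositions improve substantially on the best single kernel, and we find the exact point at which they stop working.

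Matrix products connect pieces of evidence in series, and entry-wise products connect them in parallel. Each series-parallel graph then supplies one asymptotically independent Gaussian observation on whether a coordinate belongs to the support. Recovery is possible when the signal-to-noise ratios of these observations have an infinite sum. The main difficulty is the converse, because a composition can cancel its leading terms and magnify the remainder. We show through a lemma on graph minors that this never reveals any other graph.

Section 2 reviews earlier work, and Section 3 introduces networks and diagrams. Section 4 states the results and proves the key lemma. Section 5 gives numerical values and discusses the scope, and Section 6 concludes. The remaining proofs are in Appendix A.

*Notation:* $[p]=\{1,\dots,p\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|M\|_{(q)}=(p^{-1}\operatorname{tr}|M|^q)^{1/q}$. The Hadamard product is $\odot$. "W.h.p." means with probability tending to one.

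## 2 RELATED WORK

Three lines of work are relevant. The first concerns thresholding methods, which begin with Johnstone & Lu (2009), and the spectra of the associated kernel matrices (Cheng & Singer, 2013; Fan & Montanari, 2019). The closest result to ours is the single-kernel phase transition of Feldman et al. (2024), whose model we adopt.

The second trades running time for signal strength (Ding et al., 2019). In particular, Novikov (2023) recovers $u$ in time $np^{O(t)}$ when $\theta\ge Ct^{-1}\log(2+tp/s^2)$. Every fixed signal strength is thus within reach of some polynomial-time algorithm. A sharp threshold in this regime must therefore refer to a class of algorithms. These works do not locate such thresholds.

The third expands statistics over graphs. Deshpande & Montanari (2015) and Hajek et al. (2018) found the message-passing thresholds for hidden cliques and submatrices. These involve the growth constant $e$ of labelled trees. We borrow their idea of screening coordinates before a final spectral step. Related expansions appear in Hopkins & Steurer (2017) and Montanari & Wein (2022). Our Gaussian limit for connected diagrams follows the pattern of Janson (1994) and Jones & Pesenti (2024). The relation between computations with few indices and treewidth is classical (Dvořák, 2010; Dell et al., 2018). Our enumeration adds parity constraints to that of Bodirsky et al. (2007), using the tree-counting device of Chapuy et al. (2008).

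## 3 PRELIMINARIES

### 3.1 KERNEL NETWORKS

**Definition 1** (Network). *Fix $k\ge2$. A network of order $k$ computes arrays with at most $k$ indices, each ranging over $[p]$ or $[n]$. It starts from $Y$, identity matrices and all-ones arrays. It performs a bounded number of steps of two kinds:*

1. *Form a linear combination of earlier arrays. The coefficients may depend arbitrarily on $n$, $Y$ and even $u$.*
2. *Multiply earlier arrays that involve at most $k+1$ index symbols in total, and sum over some of the symbols, leaving at most $k$.*

For $k=2$, the second kind of step amounts to transposition and the operation $(AB)\odot C$. Order-two networks therefore include every bounded composition of matrix products, entry-wise polynomials, row sums and diagonal extractions.

**Definition 2** (Deep Kernel Matrix). *Let a symmetric $K\in\mathbb R^{p\times p}$ and a vector $y\in\mathbb R^p$ be outputs of a network of order $k$, scaled so that $\|K\|\le1$ and $\|y\|^2\le p$. Let $\phi:\mathbb R\to[-1,1]$ be a fixed Lipschitz function, and let $D=\operatorname{diag}(\phi(y_i))$. We call $A=DKD$ a deep kernel matrix of order $k$.*

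The choice $\phi\equiv1$ includes all polynomial kernel matrices $f(\hat{\mathbf C})$, with or without their diagonal.

### 3.2 DIAGRAMS AND WICK ORDERING

A *diagram* $G$ is a finite bipartite multigraph on *feature* vertices and *sample* vertices. Some feature vertices are numbered *roots*, and only roots may be isolated. Suppose that $G$ has $v$ non-root feature vertices and $w$ sample vertices. For a tuple $\mathbf i$ of distinct indices, put

$$H_G(\mathbf i)=p^{-v/2}n^{-w/2}\sum_\varphi\prod_{(j,a)\in E(G)}Y_{\varphi(j)\varphi(a)}.$$

The sum runs over all maps sending feature vertices to $[p]$, sample vertices to $[n]$, and the roots to $\mathbf i$. The *Wick-ordered* sum $W_G(\mathbf i)$ is obtained by replacing, in each monomial, every power $Y_{ia}^\ell$ with the monic Hermite polynomial $\mathrm{He}_\ell(Y_{ia})$.

The *pieces* of $G$ are the components left after deleting the roots, each taken with its edges to the roots. We call $G$ *grounded* if every piece is adjacent to a root. We call it *primitive* if it is grounded and has exactly one piece. Isomorphisms fix the roots and act on both vertices and edges.

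Let $\mathcal G_k$ be the class of diagrams that have a tree decomposition of width at most $k$ with all roots in one bag. It is closed under rooted minors.

**Proposition 1.** *Each $p\times p$ output of an order-$k$ network is, off the diagonal, a linear combination of $H_G$ with two roots. On the diagonal, it is a combination of $H_G$ with one root. These diagrams are grounded, belong to $\mathcal G_k$, and have bounded size. Conversely, a network of order $k$ computes $H_G$ for every one-root $G\in\mathcal G_k$.*

*Proof.* Expand all linear combinations. Each term is a sum over labellings of a graph whose edges carry $Y$ or an identity matrix. The symbol sets of the multiplication steps are the bags of a tree decomposition. Contract the identity edges and, for diagonal entries, merge the two roots. Neither operation increases the width. Components without a root are scalars, which we absorb in the coefficients. Conversely, $H_G$ is evaluated by summing out vertices from the leaves of the decomposition. ∎

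A *pairing* $m$ of $G$ is a set of disjoint pairs of edges. A pair $\{(j,a),(j',a')\}$ supplies two *links*, $jj'$ and $aa'$. The *classes* of $m$ are the components of the graph of links on the vertices of $G$. We only consider pairings that keep distinct roots in distinct classes.

A class is *dead* if it contains no root and all edges incident to it are paired. Otherwise it is *live*. The diagram $G/m$ is obtained by deleting the paired edges and dead classes, and merging each live class into one vertex. Set

$$\chi(m)=d(m)-\operatorname{rk}(m),$$

where $d(m)$ counts the dead classes and $\operatorname{rk}(m)$ is the size of a spanning forest of the links.

Wick's formula (Janson, 1997, Chapter 3), summed over $\varphi$, is the polynomial identity

$$H_G=\sum_m c_m\,W_{G/m}.\tag{1}$$

Here $c_m$ is a product over classes. A class with $b$ vertices contributes $N^{(2-b)/2}$ if dead and $N^{(1-b)/2}$ if live, where $N$ is $p$ or $n$ according to its type. When $p\asymp n$, this gives $c_m\asymp n^{\chi(m)/2}$.

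## 4 MAIN RESULTS

We first treat networks of any order, and then compute the threshold for order two.

### 4.1 GENERAL SETTING AND MAIN RESULTS

Write $Y=X+\sqrt\omega\,ug^\mathsf T$, where $X$ and $g$ have independent $\mathcal N(0,1)$ entries and $\omega>0$ is fixed.

**Assumptions:** As $n\to\infty$,

**A1** $\ s^2/p\to x\in(0,\infty)$ and $n\omega^2/s^2\to\theta\in(0,\infty)$.

**A2** $\ u=\sigma/\sqrt s$, where $\sigma\in\{0,\pm1\}^p$ has support $\Omega$ of size $s$ and $\sum_i\sigma_i=o(s)$.

For recovery, the last condition costs nothing, since one can flip the signs of the rows of $Y$ at random.

Let $\tau_0,\tau_1,\dots$ be independent uniform signs, and define

$$R_k(x)=\sum_{v\ge0}\frac{x^v}{v!}\,e^{(v+1)\theta/2}\sum_\Gamma\ \mathbb E\prod_{ij\in E(\Gamma)}\big(e^{\theta\tau_i\tau_j}-1\big).\tag{2}$$

The inner sum runs over connected simple graphs on $\{0,\dots,v\}$ of treewidth at most $k$. All its terms are non-negative. Let $x_k(\theta)$ be the radius of convergence of $R_k$.

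**Theorem 1** (Phase Transition). *Let **A1** and **A2** hold, and fix $k\ge2$.*

*(i) Suppose $x>x_k(\theta)$. For every $\eta>0$, there is a deep kernel matrix of order $k$, built without knowledge of $u$, with the following properties w.h.p. Its largest eigenvalue is separated from the others by a constant gap, and the corresponding eigenvector satisfies $\langle\hat u,u\rangle^2\ge1-\eta$. For small $\eta$, two truncated power steps and rounding then return $\pm u$ exactly. The total cost is $O(n^{k+1})$.*

*(ii) Suppose $x<x_k(\theta)$. There is $\Lambda=\Lambda(\theta,x,k)$ such that every deep kernel matrix $A$ of order $k$ and every continuous $h$ satisfy*

$$|u^\mathsf Th(A)u|\le\Lambda\,\|h(A)\|_{(2)}+o_P(1).\tag{3}$$

*In particular, if only $o(p)$ eigenvalues lie within a fixed distance of an eigenvalue of $A$, then its eigenvector is asymptotically orthogonal to $u$.*

The constant $\Lambda$ does not depend on the depth, the degrees of the kernels or the weights. Part (ii) therefore covers every rule for choosing the weights from the data.

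*Sketch of Proof of Theorem 1.* For primitive $G$, the variables $W_G(i)$ are asymptotically independent Gaussians, with a mean shift when $i\in\Omega$. Their squared signal-to-noise ratios sum to $\log R_k(x)$. It remains to show that networks have access to these variables and to no others. The obstacle is that (1) contains diverging coefficients, as well as quotients of larger treewidth. The following lemma removes both.

Call an expression *negligible* if it is a finite combination of Wick-ordered sums with coefficients $O(n^{-1/2})$.

**Lemma 1** (Wick Ordering by Minors). *For every diagram $G$, there is a combination*

$$\tilde H_G=H_G+\sum_{G'}a_{G'}H_{G'}$$

*over rooted minors $G'$ of $G$ with fewer edges, such that $\tilde H_G-W_G$ is negligible. The coefficients depend only on $G$, $p$ and $n$.*

*Proof. Step 1: supermodularity.* Fix a pairing $m'$. For $m\subseteq m'$, the dead classes of $m$ are exactly the dead classes $B$ of $m'$ for which $m$ contains every pair meeting $B$. Thus $d(m)$ is a sum of indicators of the form $\mathbb 1\{m\supseteq m_B\}$, and is supermodular. The rank is submodular. Hence $\chi$ is supermodular on the subsets of $m'$.

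Call $m$ *dominant* if $\chi(m)\ge\chi(m_0)$ for all $m_0\subseteq m$. If $m_1\subseteq m'$ is dominant and $m_0\subseteq m'$, then

$$\chi(m_0\cup m_1)\ge\chi(m_0)+\chi(m_1)-\chi(m_0\cap m_1)\ge\chi(m_0).$$

Applying this twice shows that the union of two dominant subsets of $m'$ is dominant. So $m'$ has a largest dominant subset, which we call its *core*.

If $m'\ne\emptyset$ and $\chi(m')\ge0$, then $\chi$ has a non-empty maximizer among the subsets of $m'$. That maximizer is dominant, so the core is non-empty.

*Step 2: subtraction.* Define $\nu$ on dominant pairings by $\nu(\emptyset)=1$ and

$$\sum_{m\subseteq m_1,\ m\text{ dominant}}\nu(m)=0\quad\text{for every dominant }m_1\ne\emptyset.$$

Set $\tilde H_G=\sum_{m\text{ dominant}}\nu(m)c_mH_{G/m}$. Pairings of $G/m$ correspond to pairings $m'\supseteq m$ of $G$, and the factors $c$ multiply. Hence (1) gives

$$\tilde H_G=\sum_{m'\text{ with empty core}}c_{m'}W_{G/m'}.$$

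The empty pairing contributes $W_G$. By Step 1, every other term has $\chi(m')\le-1$.

*Step 3: dominant pairings produce minors.* Let $m$ be dominant. For a dead class $B$, let $L_B$ be the set of links supplied by the pairs meeting $B$.

We use Rado's theorem in its deficiency form (Rado, 1942; Perfect, 1969). Given $d$ subsets $L_B$ of a matroid, the largest independent set obtained by choosing at most one element from each has size

$$\min_{\mathcal T}\Big\{\operatorname{rk}\Big(\bigcup_{B\in\mathcal T}L_B\Big)+d-|\mathcal T|\Big\}.$$

Let $m_{\mathcal T}$ consist of the pairs meeting a class in $\mathcal T$. Since $d(m_{\mathcal T})\ge|\mathcal T|$, dominance gives

$$\operatorname{rk}(m_{\mathcal T})-|\mathcal T|\ge-\chi(m_{\mathcal T})\ge-\chi(m)=\operatorname{rk}(m)-d(m).$$

We can therefore choose links $\ell_B\in L_B$, at most one per dead class, that form a spanning tree of every class.

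Write $B\to B'$ if $\ell_B$ lies in a class $B'\ne B$. In that case both ends of $\ell_B$ are adjacent in $G$ to vertices of $B$. Each dead class has at most one outgoing arrow, and live classes have none. The classes with a directed path to a given live class thus form a tree, and these trees are disjoint.

For $B$ in one of these trees, let $\hat B$ be the union of $B$ and all classes upstream of it. We show by induction that $\hat B$ is connected in $G$. The class $B$ is spanned by chosen links. None of them is $\ell_B$, since $B$ is live or points to another class. Each is therefore $\ell_{B''}$ for some $B''\to B$, and its two ends are joined through the connected set $\hat B''$. Every $\hat B''$ is attached in this way, so $\hat B$ is connected.

Contracting $\hat B$ for each live class $B$ exhibits $G/m$ as a rooted minor of $G$. ∎

Sections A.1 to A.3 complete the proof of Theorem 1.

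### 4.2 SPECIAL CASE: MATRIX PRODUCTS AND ENTRY-WISE KERNELS

Graphs of treewidth at most two are the series-parallel graphs, and they can be counted exactly. For $z>0$, consider the equations

$$T_0=e^{S_0}\cosh(\theta+S_1)-1,\qquad T_1=e^{S_0}\sinh(\theta+S_1),\qquad S_j=zT_j(T_j-S_j)\quad(j=0,1).\tag{4}$$

Let $z_c$ be the supremum of those $z$ for which (4) has a solution with $S_0,S_1\ge0$. For $z<z_c$, take the least such solution.

**Theorem 2** (Explicit Threshold). *For every $\theta>0$,*

$$x_2(\theta)=\sup_{0<z<z_c}\ z\exp\Big(-\frac\theta2-z\Big[T_0-S_0-\frac{S_0T_0+S_1T_1}2\Big]\Big).\tag{5}$$

By Theorem 1, the largest admissible value of $p/s^2$ is $1/x_k(\theta)$. It satisfies the following bounds.

**Corollary 1.** *For all $\theta>0$, we have $1/x_2(\theta)\ge e^{\theta/2}\sinh\theta$. For all $k\ge2$,*

$$e^{\theta/2}(\cosh\theta-1)(e^\theta-1)^{k-1}\le\frac1{x_k(\theta)}\le ek\,e^{(k+1/2)\theta}.$$

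**Remark 1.** The single-kernel criterion of Feldman et al. (2024, Theorems 2.2 and 2.4) requires $1/x<\sinh\theta$. In their notation, $x=\beta^2/\gamma$. Put $b^2=\|f\|_\phi^2-a_1^2$ and $t=a_1s_+/(1+a_1\gamma s_+)$. Their criterion then reads $\omega t+\tau s_+=-1$ and $\gamma(t^2+b^2s_+^2)<1$, where $\tau^2\le b^2\beta^2(\sinh\theta-\theta)$. The Cauchy–Schwarz inequality gives the claim.

Composition is therefore strictly better for every $\theta$. For large $\theta$, it raises the admissible value of $p/s^2$ from order $e^\theta$ to order $e^{5\theta/2}$.

## 5 NUMERICAL VALUES AND PRACTICAL ASPECTS

The table lists the limits on $p/s^2$. The last column is a numerical evaluation of (5), rounded to two digits. No simulations are reported.

| $\theta$ | Standard PCA | One odd kernel | Order-two networks |
|---|---|---|---|
| 0.25 | 0.25 | 0.253 | 0.78 |
| 1 | 1 | 1.18 | 19 |
| 2 | 2 | 3.63 | 340 |

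At order two, the algorithm uses a bounded number of matrix products and one leading eigenvector. The number of products depends on $(\theta,x)$, and we have not tried to minimize it.

The converse concerns bounded depth and polynomial inner kernels. It is not a lower bound for all algorithms with the same running time. For example, it does not cover methods that guess coordinates of the support. The boundary case $x=x_k(\theta)$ is not treated.

## 6 CONCLUSION

We have located the phase transition of composed kernel methods for sparse PCA. The best single kernel falls well short of it, while no bounded depth or choice of weights goes beyond it. Lemma 1 applies to every minor-closed class of diagrams and makes no reference to sparsity, so it should also be useful for other planted Gaussian matrix models.

## A PROOFS

Section A.1 establishes the Gaussian limit. Sections A.2 and A.3 prove Theorem 1, and Sections A.4 and A.5 prove Theorem 2 and Corollary 1.

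### A.1 LIMITS OF DIAGRAMS

Set $\mu_G=x^{v/2}\theta^{w/2}$ if every sample vertex of $G$ has degree two and every non-root feature vertex has even degree. Otherwise set $\mu_G=0$.

**Lemma 2** (A Moment Result). *Uniformly in $\mathbf i$, all moments of $W_G(\mathbf i)$ are bounded, and*

$$\mathbb E\,W_G(\mathbf i)=\mu_G\prod_{\text{roots }t}\sigma_{i_t}^{\deg t}+o(1),\qquad\text{with }0^0=1.\tag{6}$$

*If $G$ is the union of $G_1,\dots,G_q$, glued along common roots, then*

$$W_{G_1}\cdots W_{G_q}=\sum_mW_{G/m}+\text{negligible}.\tag{7}$$

*Here $m$ runs over the ways of matching some of the pieces in pairs, by isomorphisms between pieces of different factors.*

*Proof.* Since $\mathbb E\,\mathrm{He}_\ell(X_{ia}+t)=t^\ell$, the conditional mean of $W_G$ given $g$ is $H_G$ evaluated at $\sqrt\omega\,ug^\mathsf T$. This factorizes over the vertices.

- A root of degree $\ell$ contributes $\sigma_i^\ell$.
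- A non-root feature vertex of degree $\ell$ contributes $p^{-1/2}\sum_i\sigma_i^\ell$. This tends to $\sqrt x$ for even $\ell$, and to $0$ for odd $\ell$.
- A sample vertex of degree $\ell$ contributes $n^{-1/2}(\omega/s)^{\ell/2}\sum_ag_a^\ell$. In every $L^q$, this tends to $\sqrt\theta$ for $\ell=2$, and to $0$ otherwise.

This proves (6).

The product formula for Wick polynomials gives $\prod_tW_{G_t}=\sum_mc_mW_{G/m}$, summed over pairings with no pair inside a single factor. Every dead class now has at least two vertices, so $\chi(m)\le0$. Together with (6), this bounds all moments.

Equality $\chi(m)=0$ holds exactly when every non-singleton class is dead and has two vertices. In that case $c_m=1$. The edges at the two vertices of such a class are paired bijectively. Their other endpoints either coincide at a root or form another such class. By connectivity, the matching extends to an isomorphism between two whole pieces. This proves (7). ∎

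In particular, negligible terms are $O(n^{-1/2})$ in every $L^q$. We draw three consequences.

*Averages.* Let $G$ be grounded, and let $\mathbf i,\mathbf i'$ be disjoint. No piece at $\mathbf i$ is isomorphic to a piece at $\mathbf i'$, because they touch different roots. So (6) and (7) show that the covariance of $W_G(\mathbf i)$ and $W_G(\mathbf i')$ tends to zero. Averages over tuples from $[p]$ or from $\Omega$, with bounded deterministic weights, therefore differ from their means by $o_P(1)$. By (7) and Lemma 1, the same holds for products of the $\tilde H_G$.

Thus, for grounded $G,G'$ with $r\in\{1,2\}$ roots and any deterministic signs $\varepsilon_{\mathbf i}$,

$$\frac1{p^r}\sum_{\mathbf i}\tilde H_G(\mathbf i)\tilde H_{G'}(\mathbf i)\xrightarrow{P}|\mathrm{Aut}\,G|\,\mathbb 1\{G\cong G'\},\qquad\Big|\frac1{s^r}\sum_{\mathbf i\subset\Omega}\varepsilon_{\mathbf i}\tilde H_G(\mathbf i)\Big|\le\mu_G+o_P(1).\tag{8}$$

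*Gaussian limit.* Take finitely many non-isomorphic primitive diagrams with one root, and let $\gamma_i=(\tilde H_G(i))_G$. The root has even degree whenever $\mu_G\ne0$, so (6) and (7) reproduce the moment formula for Gaussian vectors. The empirical moments of $\gamma_i$ over $[p]$ converge to those of independent $\mathcal N(0,|\mathrm{Aut}\,G|)$ variables. Over $\Omega$, they converge to those of independent $\mathcal N(\mu_G,|\mathrm{Aut}\,G|)$ variables.

Induction on the number of pieces in (7) also shows that each grounded $\tilde H_G$ is a fixed polynomial in the variables $\tilde H$ of its pieces, up to $O(n^{-1/2})$ in every $L^q$.

*Total signal.* Let $\rho_r=\sum_G\mu_G^2/|\mathrm{Aut}\,G|$, summed over isomorphism classes of grounded $G\in\mathcal G_k$ with $r$ roots. We claim that

$$\rho_1=R_k(x)=\exp\Big(\sum_{G\text{ primitive, one root}}\frac{\mu_G^2}{|\mathrm{Aut}\,G|}\Big),\qquad\rho_2\le\frac{e^\theta}{\cosh\theta-1}R_k'(x).\tag{9}$$

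To see this, regard each sample vertex of degree two as an edge or loop on the feature vertices. This does not affect membership in $\mathcal G_k$, because $k\ge2$. After labelling the feature vertices, $a$ parallel edges have weight $\theta^a/a!$, and $a$ loops have weight $(\theta/2)^a/a!$. Averaging over the signs $\tau_i$ enforces even degrees. Summing over multiplicities gives (2). The exponential form follows because a grounded diagram is a multiset of primitive ones.

With two roots, the edges joining the roots contribute a factor $e^\theta$. Restrict their number to be positive and of the parity that makes both root degrees even. They then contribute at least $\cosh\theta-1$. The resulting graphs are counted by $R_k$ with one marked vertex, which proves the bound on $\rho_2$.

### A.2 PROOF OF THEOREM 1(i)

Since $R_k(x)=\infty$, (9) gives a finite family of primitive diagrams in $\mathcal G_k$ for which $V=\sum_G\mu_G^2/|\mathrm{Aut}\,G|$ is as large as we wish. Put

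$$y_i=V^{-1/2}\sum_G\frac{\mu_G}{|\mathrm{Aut}\,G|}\tilde H_G(i).$$

By Lemma 1 and Proposition 1, a network of order $k$ computes $y$ in time $O(n^{k+1})$. The Gaussian limit gives

$$\frac1p\sum_iy_i^2\xrightarrow{P}1,\qquad\frac1s\sum_{i\in\Omega}(y_i-\sqrt V)^2\xrightarrow{P}1.$$

Rescaling so that $\|y\|^2=p$ preserves these limits.

Let $\phi$ equal $0$ below $\sqrt V/3$, equal $1$ above $2\sqrt V/3$, and be linear in between. By Chebyshev's inequality, w.h.p. $D$ has at most $10p/V$ non-zero entries and $\|Du-u\|^2\le10/V$.

Let $E=\hat{\mathbf C}-I_p-\omega uu^\mathsf T$. The standard deviation bound for Gaussian sample covariances, with a union bound over subsets, gives w.h.p.

$$\max_{|J|\le t}\|E_{JJ}\|\le C\sqrt{\frac{t\log(ep/t)}n}\quad\text{for all }t\le p,\qquad\|Eu\|_\infty\le C\sqrt{\frac{\log p}n}.\tag{10}$$

Therefore

$$\|D(\hat{\mathbf C}-I_p)D-\omega uu^\mathsf T\|\le C\sqrt{(\log V)/V}.$$

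Take $K=(\hat{\mathbf C}-I_p)/\|\hat{\mathbf C}-I_p\|$, whose denominator is bounded w.h.p. For large $V$, the gap follows from Weyl's inequality and the overlap from the Davis–Kahan theorem.

For exact recovery, we use truncated power steps (Yuan & Zhang, 2013). Let $\mathrm{top}_s$ keep the $s$ entries of largest magnitude. For small $\eta$, and up to a global sign, $\xi_0=\mathrm{top}_s(\hat u)$ satisfies $\|\xi_0-u\|\le2\|\hat u-u\|\le1/2$. Hence

$$(\hat{\mathbf C}-I_p)\xi_0=\alpha u+E\xi_0,\qquad\alpha\ge\omega/2.$$

Put $\delta=\max_{|J|\le3s}\|E_{JJ}\|$, which is $O(\sqrt{s\log p/n})$ by (10). The vector $\xi_1=\mathrm{top}_s((\hat{\mathbf C}-I_p)\xi_0)$ satisfies $\|\xi_1-\alpha u\|\le2\delta$. Finally,

$$(\hat{\mathbf C}-I_p)\xi_1=\omega\langle u,\xi_1\rangle u+\alpha Eu+E(\xi_1-\alpha u).$$

The last two terms have sup-norm $O(\sqrt{\log p/n}+\delta^2)=o(s^{-1/2})$. The $s$ largest entries thus reveal the support and the signs of $u$. ∎

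### A.3 PROOF OF THEOREM 1(ii)

Since $x<x_k(\theta)$, both $\rho_1$ and $\rho_2$ are finite by (9). Put $\Lambda^2=\rho_1+x\rho_2+1$.

*Step 1: network outputs.* Fix a bound on the size of the network. We show that w.h.p. all its $p\times p$ outputs, simultaneously for all coefficients, satisfy

$$|u^\mathsf TMu|\le\Lambda\|M\|_{(2)}.\tag{11}$$

Lemma 1 is triangular in the number of edges and stays within $\mathcal G_k$. Absorbing rootless components into the coefficients, we can therefore rewrite Proposition 1 as

$$M_{ii}=\sum_Ga_G\tilde H_G(i),\qquad M_{ij}=\sum_Gb_G\tilde H_G(i,j)\quad(i\ne j).$$

The sums run over fixed finite lists of non-isomorphic grounded diagrams in $\mathcal G_k$.

Put $a^2=\sum a_G^2|\mathrm{Aut}\,G|$ and $b^2=\sum b_G^2|\mathrm{Aut}\,G|$. By (8) and the Cauchy–Schwarz inequality, uniformly in the coefficients,

$$\|M\|_{(2)}^2=(1+o_P(1))(a^2+pb^2),$$

$$|u^\mathsf TMu|\le(\sqrt{\rho_1}+o_P(1))\,a+(\sqrt{\rho_2}+o_P(1))\,sb.$$

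As $s^2/p\to x$, this proves (11).

*Step 2: approximating $D$.* Call an output *tame* if each of its norms $\|\cdot\|_{(q)}$ is bounded by a constant w.h.p. We claim that for every $\varepsilon>0$ there are diagonal outputs $Q$ and $Z$, with $Q$ tame, such that w.h.p.

$$(D-Q)^2\preceq Z,\qquad\|Z\|_{(4)}\le\varepsilon.\tag{12}$$

Since $\|y\|^2\le p$, (8) bounds the coefficients of $y$ in the basis $\tilde H_G$. Round them to a fine grid. By Section A.1, we obtain $y_i=F(\gamma_i)+\zeta_i$. Here $F$ belongs to a fixed finite list of polynomials, and $\zeta$ is an output with $\|\operatorname{diag}\zeta\|_{(8)}$ as small as we wish.

For each $F$ in the list, there are polynomials $q,\bar q$ such that $|\phi\circ F-q|\le\bar q$ everywhere and $\bar q$ has arbitrarily small Gaussian $L^8$ norm. To construct them, approximate the bounded continuous function $\phi\circ F$ on a large cube by a trigonometric polynomial bounded by $2$. The error is at most $\varepsilon'(1+\|\gamma\|^2)$ everywhere, with $\varepsilon'$ arbitrarily small. Then take its Taylor polynomial of degree $2j-1$. The remainder is at most $(C\|\gamma\|)^{2j}/(2j)!$, whose Gaussian $L^8$ norm tends to zero with $j$.

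The matrices

$$Q=\operatorname{diag}\big(q(\gamma_i)\big),\qquad Z=\operatorname{diag}\big(2\bar q(\gamma_i)^2+2\,\mathrm{Lip}(\phi)^2\zeta_i^2\big)$$

now satisfy (12), by convergence of the empirical moments.

*Step 3: functions of $A$.* Call a matrix $B$ *approximable* if, for every $\varepsilon>0$, some tame output $M$ satisfies w.h.p.

$$\|(B-M)u\|+\|B-M\|_{(2)}\le\varepsilon.$$

The identity is approximable. If $B$ is approximable, then so is $KB$, because $\|K\|\le1$. For $DB$, write

$$DB-QM=D(B-M)+(D-Q)M.$$

By (11), (12) and Hölder's inequality, both $\|(D-Q)Mu\|^2$ and $\|(D-Q)M\|_{(2)}^2$ are at most

$$\Lambda\|M^\mathsf TZM\|_{(2)}\le\Lambda\|M\|_{(8)}^2\|Z\|_{(4)}.$$

Choosing $Q$ and $Z$ after $M$ makes this arbitrarily small. Since $QM$ is tame, $DB$ is approximable.

Every polynomial in $A=DKD$ is therefore approximable, and (11) gives (3) for polynomial $h$. As $\|A\|\le1$, the Weierstrass theorem extends (3) to continuous $h$. The last assertion follows by applying (3) to a finite family of narrow non-negative bump functions covering $[-1,1]$. ∎

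### A.4 PROOF OF THEOREM 2

Give a simple graph the weight $\mathbb E\prod_{ij}(e^{\theta\tau_i\tau_j}-1)$. Generating functions below are exponential, and $z$ marks the vertices other than roots and terminals.

*Two-terminal graphs.* Consider graphs with two terminals and at least one edge that become a block of treewidth at most two when the terminals are joined. A block is a single edge or a 2-connected graph. Conditionally on the terminal signs having product $\pm1$, write their generating function as $T_0\pm T_1$. Write $S_0\pm S_1$ for the *series* graphs, those in which a cut vertex separates the terminals. Put $P_j=T_j-S_j$.

We use the classical decomposition (see Bodirsky et al., 2007). Each such graph is a parallel composition of an optional terminal edge and a set of series graphs. Hence

$$1+T_0\pm T_1=\exp(\pm\theta+S_0\pm S_1).$$

Splitting a series graph at its first cut vertex gives a non-series graph followed by an arbitrary one. Averaging over the sign of that vertex yields $S_j=zP_jT_j$. These are the equations (4).

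As power series in $(S_0,S_1)$, both $T_j$ and $P_j$ have non-negative coefficients. The iteration $S_j\leftarrow zP_jT_j$, started at zero, thus increases to the generating functions and stays below any non-negative solution. So $z_c$ is the radius of convergence of $S_0+S_1$, and the generating functions give the least solution.

*Blocks.* Let $B(z)$ count rooted blocks. Call a pair of vertices a *hinge* if it is an edge or if its removal leaves at least three components. By Tutte's decomposition (Tutte, 1966), a series-parallel block is assembled uniquely from *rings*, which are cycles of hinges, glued along hinges in a tree.

The hinges and rings containing the root form a subtree in which each ring has degree two. The number of these hinges therefore exceeds the number of these rings by one.

A block with a marked hinge at the root is any non-series two-terminal graph, except one consisting of exactly two series parts. These have generating function $z\,[P_0-(S_0^2+S_1^2)/2]$. Blocks with a marked ring through the root have generating function

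$$\frac12\sum_{\ell\ge3}z^{\ell-1}(P_0^\ell+P_1^\ell)=\frac z2(P_0S_0+P_1S_1),$$

since $S_j=\sum_{\ell\ge2}z^{\ell-1}P_j^\ell$. Subtracting gives, for $z<z_c$,

$$B(z)=z\Big[T_0-S_0-\frac{S_0T_0+S_1T_1}2\Big].$$

Joining the terminals of a series graph shows that $B'\ge(\cosh\theta-1)(S_0+S_1)$ coefficient-wise. Hence $B(z)=\infty$ for $z>z_c$.

*Connected graphs.* Weights multiply over blocks, because the weight of a block does not change when one of its signs is fixed. Decomposing at the root gives

$$R_2(x)=\exp\big(\theta/2+B(xR_2(x))\big).$$

By monotone iteration, $R_2(x)$ is finite if $xe^{\theta/2+B(z)}\le z$ for some $z$. Conversely, if $R_2(x)$ is finite, then $z=xR_2(x)$ satisfies $z\le z_c$ and $x=ze^{-\theta/2-B(z)}$. Since $B$ is left-continuous at $z_c$, this proves (5). ∎

### A.5 PROOF OF COROLLARY 1

The identity $S_1=zP_1(P_1+S_1)$ forces $zP_1<1$, and $P_1\ge\sinh\theta$. Thus $z_c\le1/\sinh\theta$. Since $B\ge0$, the first bound follows from (5).

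For the upper bound, a graph of treewidth at most $k$ on $N>k$ vertices is a spanning subgraph of a $k$-tree. There are $\binom Nk(k(N-k)+1)^{N-k-2}$ labelled $k$-trees (Beineke & Pippert, 1969), each with at most $kN$ edges. The weights of the spanning subgraphs of one $k$-tree sum to at most $e^{kN\theta}$. Stirling's formula in (2) gives $1/x_k\le ek\,e^{(k+1/2)\theta}$.

For the lower bound, keep only the $k$-th powers of paths starting at the root. For large $v$, there are at least $v!/C_k$ of them. Expand each edge factor as $(\cosh\theta-1)+\tau_i\tau_j\sinh\theta$. Every choice of terms on the non-path edges extends uniquely along the path to a term with non-zero expectation. Each path edge then contributes at least $\cosh\theta-1$. So each graph has weight at least

$$(\cosh\theta-1)^v(e^\theta-1)^{(k-1)v-O(1)}.$$

Substituting in (2) and taking $v$-th roots completes the proof. ∎
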